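# Nearly Tight Bounds on the Size of Propositionalizations That Make Unions of Relational Features Linearly Separable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many attributes a propositionalization needs to make every union of relational features with $s$ literals and $v\le s$ variables linearly separable. For bounded arity and polynomially many predicates, constants and features, $\exp(\tilde O(\sqrt{sv}))$ counts of short conjunctions suffice. For $2\le v\le s^{1-\varepsilon}$ and examples of sufficiently large polynomial size, $\exp(\Omega(\sqrt{sv}))$ attributes of any kind are necessary, already for acyclic features of depth two. We also give a distribution-free learning algorithm with running time $\exp(\tilde O(S^{2/3}))$ for unions with $S$ literals in total, when each example is one set of polynomially many objects described by polynomially many unary predicates.

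## 1. Introduction

Propositionalization turns each structured example into a row of a table, which is then handed to an attribute-value learner. The columns are usually truth values of first-order conjunctions (Lavrač & Flach, 2001) or aggregates such as counts (Krogel & Wrobel, 2001). A table containing all features of size $s$ makes every union of such features a linear classifier, but its width is exponential in $s$. This blow-up is an old objection to the approach (De Raedt, 1998). Kuželka and Železný (2009) reach features with tens of literals by combining two measures. They admit only acyclic features, whose depth is bounded by a template, and they use class labels to prune the blocks from which features are built. It is natural to ask how small a table the first measure alone can yield.

For attribute-value data the answer is known. Unions of polynomially many conjunctions of length $s$, over polynomially many attributes, become linear in $\exp(\tilde O(\sqrt s))$ dimensions (Klivans & Servedio, 2004), and $\exp(\Omega(\sqrt s))$ dimensions are needed (Razborov & Sherstov, 2010). Sherstov and Wu (2019) obtain lower bounds $\exp(\Omega(n^{1-\varepsilon}))$ for circuits on $n$ inputs. These do not settle the relational question, because the depth of the circuits grows with $1/\varepsilon$ and because they reuse their inputs, whereas a feature pays a literal for every use. For learning, there are hardness results for existential conjunctive concepts (Haussler, 1989) and for acyclic queries (ten Cate et al., 2024). We know of no earlier algorithm that learns even the former from random examples, under every distribution, in time subexponential in their size.

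This work answers the relational question up to logarithmic factors in the exponent. Assume bounded arity, and let the numbers of predicates, of constants per example and of features per union be polynomial in $s$. Theorem 3.3 in Section 3 gives a table with $\exp(O(\sqrt{sv}\log^{3/2}s))$ columns for arbitrary features with $v\le s$ variables. Our main result, Theorem 5.3 in Section 5, shows that for $2\le v\le s^{1-\varepsilon}$ every table needs $\exp(\Omega(\sqrt{sv}))$ columns. It allows arbitrary real-valued attributes and uses examples with $s^{c(\varepsilon)}$ constants. Its template is that of the running example of Kuželka and Železný, with more unary predicates. In the worst case, therefore, acyclicity and bounded depth save almost nothing, and without a bound on $v$ the square root of the attribute-value case disappears.

The main new step, in Section 4, composes blocks of geometrically decreasing sizes so that each size compensates for the error left by the preceding one. Section 2 fixes the notation. Section 6 derives learning algorithms, including the one with exponent $2/3$, and Section 7 discusses the scope of the results.

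## 2. Features

An *example* is a finite set of ground atoms without function symbols. Consequences of a background theory, if there is one, are regarded as part of the example. A *feature* $F$ is a conjunction of atoms, called its literals, whose arguments are variables. It is *true* in an example $I$ if some substitution maps all its literals into $I$. We have $n$ predicates of arity at most a constant $a$, and each example has at most $N\ge2$ constants. Logarithms are binary.

**Definition 2.1 (Theory)** *A* theory *is a finite set of features. It* covers *an example if at least one of its features is true there. An $(s,v,M)$-theory has at most $M$ features, each with at most $s$ literals and at most $v$ variables.*

We use one family of templates. In the notation of Kuželka and Železný (2009), it is

$$\tau_n\approx\{hasCar(-c),\ hasLoad(+c,-l),\ p_1(+l),\dots,p_n(+l)\}.$$

**Definition 2.2 (Train Feature)** *A* block *is a conjunction $hasLoad(C,L)\wedge\bigwedge_{p\in A}p(L)$, where $A$ is a nonempty subset of $\{p_1,\dots,p_n\}$. A* train feature *is a conjunction of $hasCar(C)$ and of blocks that share only the variable $C$. A* one-car example *contains exactly one $hasCar$ atom.*

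Train features are acyclic and have depth two. In a one-car example we call a block true if some load of the car satisfies it. A train feature is then true exactly when all its blocks are true. Such features express Haussler's existential conjunctive concepts over unary predicates, with distinct variables allowed to denote the same object.

**Definition 2.3 (Linear Completeness)** *A* propositionalization *with $K$ attributes is any map $\Phi$ from a set of examples to $\mathbb R^K$. It is* linearly complete *for a class of theories if every theory $T$ of the class has a vector $w_T$ such that $\langle w_T,\Phi(I)\rangle$ is positive when $T$ covers $I$ and negative otherwise.*

The least such $K$ is known as the dimension complexity, or sign-rank, of the class (Ben-David et al., 2002). The map $\Phi$ may depend on the whole set of examples and need not be efficiently computable, but it must serve all theories of the class. The exhaustive table, with a constant column and one Boolean column per feature, is linearly complete. For $v\le s$ and $n\le s^{O(1)}$ it has $\exp(O(s\log s))$ columns.

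**Running Example** Let $n\ge2$, and let $I_1$ be a car with $n$ loads, the $i$-th of which has every property except $p_i$. Let $I_2$ contain one further load with all $n$ properties. A single long block separates the two examples. No feature with fewer than $n$ literals does, since a variable mapped to the new load can always be mapped to an old one. Truth values of short features thus cannot replace long features.

## 3. Aggregation

Short features become useful once their matches are counted. In the running example, $p_1(L)$ already has different numbers of matches in $I_1$ and $I_2$.

**Definition 3.1 (Count)** *For a conjunction $G$, the* count *$\#G(I)$ is the number of substitutions for the variables of $G$ that map $G$ into $I$. The count of the empty conjunction is 1.*

We use the following result of Buhrman et al. (1999). For $0<\eta\le1/3$, the conjunction of $s$ Boolean variables is approximated within $\eta$, on all of $\{0,1\}^s$, by a multilinear polynomial of degree $O(\sqrt{s\log(1/\eta)})$. Summing such approximations is a standard device (Klivans & Servedio, 2004; Kanade & Thaler, 2014). Here we sum over substitutions.

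**Lemma 3.2** *Let $F$ have at most $s$ literals and $v$ variables, and let $0<\gamma\le1/3$. There is a linear combination $\widetilde{\#}F$ of counts of subconjunctions of $F$, each with $O(\sqrt{s(v\log N+\log(1/\gamma))})$ literals, such that $|\widetilde{\#}F(I)-\#F(I)|\le\gamma$ for all examples $I$.*

**Proof** Add constants that occur in no atom until $I$ has exactly $N$ constants. This changes no count. Take the polynomial above with $\eta=\gamma N^{-v}$, evaluate it on the truth values of the literals of $F\theta$, and sum over all substitutions $\theta$. There are at most $N^v$ of them, so the sum is within $\gamma$ of $\#F(I)$. A monomial corresponds to a subconjunction $G$ and sums to $N^j\#G(I)$, where $j$ is the number of variables of $F$ absent from $G$. The coefficients therefore do not depend on $I$. $\square$

**Theorem 3.3** *For some $D=O(\sqrt{s(v\log N+\log M)})$, the counts of all conjunctions with at most $D$ literals over the variables $X_1,\dots,X_v$ are linearly complete for $(s,v,M)$-theories. There are at most $(nv^a+1)^D$ of them. For $v\le s$ and $n,N,M\le s^{O(1)}$, this is $\exp(O(\sqrt{sv}\log^{3/2}s))$.*

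**Proof** Apply Lemma 3.2 with $\gamma=1/(3M)$. The sum $\sum_{F\in T}\widetilde{\#}F(I)$ is at least $2/3$ if $T$ covers $I$, and at most $1/3$ otherwise. Subtract $1/2$ using the empty conjunction. The bound on the number of attributes holds because there are at most $nv^a$ literals over $X_1,\dots,X_v$. $\square$

Theorem 3.3 saves nothing when $v$ is close to $s$. On one-car examples we can still gain by treating short and long blocks differently.

**Theorem 3.4** *Consider the theories $\{F_1,\dots,F_M\}$ of train features whose sizes $s_i$ satisfy $\sum_is_i^2\le Q$. Let $\kappa=\log(4QN)$ and $D=(\kappa Q)^{1/3}$. On one-car examples, this class has a linearly complete propositionalization with $\exp(O(D\log(2nD)))$ attributes, each computable in polynomial time.*

**Proof** Let $\ell_i=\kappa s_i^2/D^2$, so that $\sum_i\ell_i\le D$. Call a block of $F_i$ *short* if it has at most $\ell_i$ literals. Let $u_i(I)$ be the number of short blocks of $F_i$ that are false in $I$, and let $F_i'$ be $F_i$ without its short blocks. Then $F_i$ is true exactly when $u_i=0$ and $\#F_i'\ge1$.

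The conjunction $F_i'$ has at most $1+s_i/\ell_i=1+D^2/(\kappa s_i)$ variables. Apply Lemma 3.2 to it with $\gamma=1/(4M)$. Since $M\le Q$, the subconjunctions used have $O(\sqrt{D^2+\kappa s_i})$ literals. If $s_i>D$, then $\kappa s_i\le\kappa Q/D=D^2$, so this is $O(D)$. If $s_i\le D$, they trivially have at most $D$ literals.

Put $\Lambda=(N^Q+1)/\gamma$ and

$$R=\sum_{i=1}^M\frac{\widetilde{\#}F_i'}{1+\Lambda u_i}-\frac12 .$$

Every summand is at least $-\gamma$. If $F_i$ is true, its summand is at least $1-\gamma$. If $F_i$ is false, its summand is at most $\gamma$, because either $\#F_i'=0$, or $u_i\ge1$ while $\widetilde{\#}F_i'\le N^Q+1$. Hence $R\ge1/4$ on covered examples and $R\le-1/4$ on the others.

Multiply $R$ by the positive number $\prod_i(1+\Lambda u_i)$ and expand. Each term contains at most one count, and the truth value of at most one short block from each $F_i$. These blocks have at most $D$ literals together.

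It therefore suffices to take as attributes the products of two factors. The first is 1 or the truth value of a train feature with at most $D+1$ literals. The second is the count of a subconjunction, with $O(D)$ literals, of a train feature. Up to renaming of variables there are $\exp(O(D\log(2nD)))$ such products. Both factors involve forest-shaped conjunctions and are computed from the leaves upwards in polynomial time. $\square$

## 4. Hardness

We now prepare the lower bound. In Section 5, a block will evaluate a DNF formula whose terms are stored in the example, at the price of one literal per Boolean variable. We therefore need a conjunction of few DNF formulas, on disjoint sets of variables, that is hard for polynomials.

For a real function $\phi$ on a Boolean cube, let $\|\phi\|=\sum_z|\phi(z)|$ and $\langle\phi,q\rangle=\sum_z\phi(z)q(z)$. Write $\phi\equiv_D\phi'$ if $\langle\phi,q\rangle=\langle\phi',q\rangle$ for all polynomials $q$ of degree less than $D$. Two rules follow by considering monomials.

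1. If $\phi_i\equiv_D\phi_i'$ for all $i$, then $\bigotimes_i\phi_i\equiv_D\bigotimes_i\phi_i'$.
2. If $r$ factors of a tensor product are $\equiv_D0$, then the product is $\equiv_{rD}0$.

Conjunctions of Boolean functions are always taken on disjoint variables, and $f^{\wedge k}$ is the conjunction of $k$ copies of $f$.

The *approximate degree* of a $0/1$-valued function $f$ is the least degree of a polynomial within $1/3$ of $f$ everywhere. By linear programming duality, if it is at least $D>0$, there is $\psi\equiv_D0$ with $\|\psi\|=1$ and $\langle\psi,f\rangle>1/3$. We use two published bounds.

- The conjunction $\mathrm{AND}_h$ of $h$ variables has approximate degree $\Omega(\sqrt h)$ (Nisan & Szegedy, 1994).
- For each fixed $\delta>0$ and every $\ell$, there is a DNF formula $g_\ell$ on $\ell$ variables, with $\ell^{O(1)}$ terms of constant width, whose approximate degree is $\Omega(\ell^{1-\delta})$ (Sherstov, 2022, Theorem 1.1).

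**Definition 4.1 (Hardness)** *A Boolean function $f$ is* $(D,C,\eta)$-hard *if $\nu\equiv_D\sigma+\rho$ for some probability distribution $\nu$ on $f^{-1}(1)$, some function $\sigma$ supported on $f^{-1}(0)$ with $\|\sigma\|\le C$, and some function $\rho$ with $\|\rho\|\le\eta$.*

We call $C$ the *cost* and $\eta$ the *residue*. Our goal is constant cost and residue zero, which is the dual form of a lower bound on one-sided approximate degree.

**Example** The number of satisfied terms of $g_\ell$ is a polynomial of constant degree. It vanishes on $g_\ell^{-1}(0)$ and is positive elsewhere. So $g_\ell$ cannot have residue zero beyond constant degree, despite its large approximate degree. In contrast, $\mathrm{AND}_h$ admits residue zero, but at constant cost only up to degree $O(\sqrt h)$. We shall combine the two.

The next lemma is in the spirit of hardness amplification by dual polynomials (Bun & Thaler, 2015). It tracks cost and residue separately.

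**Lemma 4.2** *(i) A function of approximate degree at least $D>0$ is $(D,2,1/3)$-hard. If it has only one satisfying assignment, it is $(D,2,0)$-hard.*

*(ii) If $f_i$ is $(D,C_i,\eta_i)$-hard for $i=1,\dots,k$, then $f_1\wedge\dots\wedge f_k$ is $\big(D,\ \sum_iC_i\prod_{j<i}\eta_j,\ \prod_i\eta_i\big)$-hard.*

*(iii) If $f$ is $(D,3,\eta)$-hard with $\eta\le1$, then $f^{\wedge2r}$ is $(rD,81^r,(20\eta)^r)$-hard for every integer $r\ge1$.*

**Proof** (i) Take $\psi$ as above. Write $\psi=\psi_+-\psi_-+\psi_0$, where $\psi_\pm$ are the positive and negative parts of $f\psi$ and $\psi_0=(1-f)\psi$. Let $t=\|\psi_+\|$. We have $t-\|\psi_-\|>1/3$, and $t\le1/2$ because $\psi$ sums to zero. Set $\nu=\psi_+/t$, $\rho=\psi_-/t$ and $\sigma=-\psi_0/t$. Then $\|\rho\|<1-1/(3t)\le1/3$ and $\|\sigma\|\le(1-t)/t<2$. If there is only one satisfying assignment, then $\psi_-=0$.

(ii) For $k=2$, the first rule gives

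$$\nu_1\otimes\nu_2\equiv_D(\sigma_1\otimes\nu_2+\rho_1\otimes\sigma_2)+\rho_1\otimes\rho_2 .$$

The bracket is supported where $f_1\wedge f_2$ is false and has norm at most $C_1+\eta_1C_2$. The last term has norm at most $\eta_1\eta_2$. The general case follows by induction.

(iii) Let $\psi=\nu-\sigma-\rho$, so that $\psi\equiv_D0$ and $\|\psi\|\le5$. Expand $\nu^{\otimes2r}=(\sigma+\rho+\psi)^{\otimes2r}$ into words of length $2r$. By the second rule, we may drop the words with at least $r$ letters $\psi$. The remaining words that contain $\sigma$ are supported where $f^{\wedge2r}$ is false, and their total norm is at most $(3+1+5)^{2r}=81^r$. Every other remaining word has fewer than $r$ letters $\psi$ and more than $r$ letters $\rho$. There are at most $4^r$ such words, each of norm at most $5^r\eta^r$. $\square$

Part (iii) lets many small formulas reach a high degree, but at an exponential cost. By part (ii), this cost can be paid with the small residue of fewer, larger formulas. We repeat this exchange over a constant number of sizes.

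**Theorem 4.3** *Fix $0<\varepsilon<1$. Let $s$ be sufficiently large and $2\le v\le s^{1-\varepsilon}$. There is an $(\Omega(\sqrt{sv}),82,0)$-hard function $f$ on at most $s/2$ variables that is true on at most a $2^{-s/8}$ fraction of its inputs. It is a conjunction of at most $v-1$ DNF formulas on disjoint nonempty sets of variables, each with $s^{O(1)}$ terms. The implied constants depend only on $\varepsilon$.*

**Proof** Let $\delta=\varepsilon/4$ and $L=\lceil4/\varepsilon\rceil$. Suppose first that $v\ge30\cdot2^L$, and put

$$\beta=\lfloor(v/30)^{1/L}\rfloor,\qquad b=5\beta+3 .$$

Then $2\le\beta\le s^{\varepsilon/4}$, $b\le7\beta$, and $v/(30\cdot2^L)\le\beta^L\le v/30$. Define

$$f_i=\big(g_{\ell_i}^{\wedge b}\big)^{\wedge2\beta^i},\qquad \ell_i=\Big\lfloor\frac{s}{8Lb\beta^i}\Big\rfloor\qquad(0\le i<L),$$

$$f_L=\mathrm{AND}_h^{\wedge2\beta^L},\qquad h=\Big\lfloor\frac{s}{8\beta^L}\Big\rfloor,$$

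and let $f=f_0\wedge\dots\wedge f_L$. All $\ell_i$ and $h$ are $\Omega(s^\varepsilon)$, so rounding loses at most a factor of two.

*Size.* Each $f_i$ with $i<L$ has at most $s/(4L)$ variables. The function $f_L$ is a single term with between $s/8$ and $s/4$ variables. This gives the bounds on the number of variables and on the fraction of true inputs. Counting $f_L$ as one formula, the number of DNF formulas is

$$1+\sum_{i<L}2b\beta^i\le1+28\beta^L\le v-1 .$$

*Degree.* By parts (i) and (ii) of Lemma 4.2, $g_{\ell_i}^{\wedge b}$ is $(\Omega(\ell_i^{1-\delta}),3,3^{-b})$-hard. Since $20\cdot3^{-b}\le3^{-5\beta}$, part (iii) shows that $f_i$ is $(D_i,3^{4\beta^i},3^{-5\beta^{i+1}})$-hard for $i<L$, where

$$D_i=\Omega(\beta^i\ell_i^{1-\delta})=\Omega(s^{1-\delta}/b)=\Omega(s^{1-\varepsilon/2})=\Omega(\sqrt{sv}).$$

By parts (i) and (iii), $f_L$ is $(D_L,3^{4\beta^L},0)$-hard with $D_L=\Omega(\beta^L\sqrt h)=\Omega(\sqrt{sv})$.

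*Cost.* Apply part (ii) to $f_0,\dots,f_L$, in this order, with degree $\min_iD_i$. The residue is zero. All residues are at most 1, so the cost is at most

$$81+\sum_{i=1}^L3^{4\beta^i}\cdot3^{-5\beta^i}\le82 .$$

Finally, if $v<30\cdot2^L$, take the single term $f=\mathrm{AND}_{\lfloor s/8\rfloor}^{\wedge2}$. By parts (i) and (iii) it is $(\Omega(\sqrt s),81,0)$-hard. This suffices because $v$ is bounded by a constant. $\square$

## 5. Dimension

It remains to pass from polynomials to arbitrary attributes. We follow the route of Razborov and Sherstov (2010), through pattern matrices (Sherstov, 2011) and a theorem of Forster. This route needs a bound under the uniform distribution, which Definition 4.1 does not provide. Bun and Thaler (2016) obtain such bounds for disjunctions of functions whose dual witnesses have a special form. We use instead the fact that our function is rarely true. The first half of the next proof is the amplification argument of Sherstov (2018).

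**Lemma 5.1** *Let $f$ be $(D,82,0)$-hard for an integer $D\ge1$, and let it be true on a fraction $d$ of its inputs. Let $H$ be the disjunction of $m=84D$ copies of $f$ on disjoint variables. Suppose that $P$ takes values in $[-1,1]$, is nonnegative on $H^{-1}(1)$ and nonpositive on $H^{-1}(0)$, and is everywhere within $\gamma$ of a polynomial $p$ of degree less than $D$. Then, under the uniform distribution,*

$$\mathbb E|P|\le6^D\gamma+md .$$

**Proof** Take $\nu\equiv_D\sigma$ from Definition 4.1, and split $\sigma=\sigma_+-\sigma_-$ into its positive and negative parts. Since $\sigma$ sums to 1, we have $\|\sigma_+\|=1+\|\sigma_-\|\le42$. Thus

$$\mu_0=\sigma_+/\|\sigma_+\|,\qquad\mu_1=(\nu+\sigma_-)/\|\sigma_+\|$$

are probability distributions with $\mu_0\equiv_D\mu_1$. The function $f$ is always false under $\mu_0$, and it is true with probability at least $1/42$ under $\mu_1$. Let $\pi$ be uniform on $f^{-1}(0)$, and put $\mu_{j,t}=(1-t)\pi+t\mu_j$ for $j\in\{0,1\}$.

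Fix $t\in[1/2,1]$. Under $\mu_{1,t}^{\otimes84}$, all 84 copies are false with some probability $\xi\le(1-1/84)^{84}<1/2$. Write $\mu_{1,t}^{\otimes84}=(1-\xi)\alpha_1+\xi\alpha_0$, where $\alpha_1$ is a distribution under which some copy is true and $\alpha_0$ is one under which none is. Define

$$\lambda=\big((1-\xi)\alpha_1+\xi\alpha_0\big)^{\otimes D}-\xi^D(\alpha_0-\alpha_1)^{\otimes D}.$$

A word with $j$ letters $\alpha_1$ has coefficient $\xi^{D-j}\big((1-\xi)^j-(-\xi)^j\big)$ in $\lambda$. This is nonnegative, and it is zero for $j=0$. Since $\alpha_0-\alpha_1\equiv_10$, the two rules of Section 4 give

$$\lambda\equiv_D\mu_{1,t}^{\otimes m}\equiv_D\mu_{0,t}^{\otimes m}.$$

In particular, $\lambda$ is a probability distribution on $H^{-1}(1)$.

Now let $q(t)=\langle\mu_{0,t}^{\otimes m},p\rangle$. A monomial of $p$ involves fewer than $D$ copies, so $q$ is a polynomial in $t$ of degree less than $D$. For $t\in[1/2,1]$ we have $q(t)\le\gamma$, because $\mu_{0,t}^{\otimes m}$ is supported on $H^{-1}(0)$. We also have $q(t)=\langle\lambda,p\rangle\ge-\gamma$.

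The map $t\mapsto4t-3$ sends $[1/2,1]$ to $[-1,1]$ and $0$ to $-3$. The extremal property of Chebyshev polynomials therefore gives $|q(0)|\le(3+\sqrt8)^{D-1}\gamma$. Consequently,

$$\langle\pi^{\otimes m},|P|\rangle=-\langle\pi^{\otimes m},P\rangle\le|q(0)|+\gamma\le6^D\gamma .$$

The uniform distribution conditioned on $H=0$ is $\pi^{\otimes m}$, and $H=1$ has probability at most $md$. The claim follows. $\square$

Forster's theorem (2002, Theorem 4.1) concerns at least $K$ vectors $\mathbf a_x\in\mathbb R^K$, finitely many, any $K$ of which are linearly independent. It provides an invertible matrix $A$ such that the unit vectors $\mathbf a_x'=A\mathbf a_x/\|A\mathbf a_x\|_2$ satisfy $\mathbb E_x\langle\mathbf a_x',\mathbf b\rangle^2=1/K$ for every unit vector $\mathbf b$.

Let $Z$ be a finite set of Boolean variables, and let $J=\{1,\dots,144\}$. An *array* is an element $x$ of $\{0,1\}^{Z\times J}$. A *selector* is a pair $y=(V,W)\in J^Z\times\{0,1\}^Z$. Together they determine the assignment $z(x,y)$ with $z_e=x_{e,V_e}\oplus W_e$, where $\oplus$ is addition modulo 2.

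**Lemma 5.2** *Let $H:\{0,1\}^Z\to\{0,1\}$. Suppose that vectors $\mathbf a_x,\mathbf b_y\in\mathbb R^K$, indexed by all arrays and selectors, have a positive inner product when $H(z(x,y))=1$ and a negative one otherwise. Then some function $P:\{0,1\}^Z\to[-1,1]$ is positive on $H^{-1}(1)$, is negative on $H^{-1}(0)$, satisfies $\mathbb E|P|\ge1/K$, and is for every integer $D\ge1$ within $12^{-D}$ of a polynomial of degree less than $D$.*

**Proof** Projecting onto the span of the $\mathbf a_x$, we may assume that $K$ is at most the number of arrays. The inequalities are strict, so a small perturbation puts the $\mathbf a_x$ in general position. Apply Forster's matrix to the $\mathbf a_x$ and its inverse transpose to the $\mathbf b_y$, and normalize all vectors. The signs are preserved. For uniform independent $x$ and $y$, define

$$P(z)=\mathbb E\big[\langle\mathbf a_x,\mathbf b_y\rangle\ \big|\ z(x,y)=z\big].$$

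The assignment $z(x,y)$ is uniform and determines the sign of the inner product. Hence $P$ has the required signs, and

$$\mathbb E|P|=\mathbb E|\langle\mathbf a_x,\mathbf b_y\rangle|\ge\mathbb E\langle\mathbf a_x,\mathbf b_y\rangle^2=1/K .$$

Let $\hat{\mathbf a}$ and $\hat{\mathbf b}_V$ be the vector-valued Fourier transforms of $x\mapsto\mathbf a_x$ and $W\mapsto\mathbf b_{(V,W)}$. For $U\subseteq Z$, put $U_V=\{(e,V_e):e\in U\}$. The parity of $z(x,y)$ on $U$ is the sum of the parities of $x$ on $U_V$ and of $W$ on $U$. Therefore

$$\hat P(U)=\mathbb E_V\big\langle\hat{\mathbf a}(U_V),\hat{\mathbf b}_V(U)\big\rangle .$$

By the Cauchy–Schwarz inequality,

$$\sum_{|U|\ge D}|\hat P(U)|\le\Big(\mathbb E_V\sum_{|U|\ge D}\|\hat{\mathbf a}(U_V)\|_2^2\Big)^{1/2}\Big(\mathbb E_V\sum_U\|\hat{\mathbf b}_V(U)\|_2^2\Big)^{1/2}.$$

The second factor is 1 by Parseval's identity. A fixed subset of $Z\times J$ can equal $U_V$ for at most one $U$, and then does so with probability $144^{-|U|}$. By Parseval's identity again, the first factor is at most $144^{-D/2}=12^{-D}$. The Fourier expansion of $P$ truncated to $|U|<D$ is the required polynomial. $\square$

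**Theorem 5.3** *For every $0<\varepsilon<1$ there is $c>0$ such that the following holds for all sufficiently large $s$ and all $2\le v\le s^{1-\varepsilon}$. Consider the $(s,v,s)$-theories of train features over $\tau_{s^2}$, and the one-car examples with at most $s^c$ constants. Every linearly complete propositionalization for them has at least $2^{\sqrt{sv}/c}$ attributes.*

**Proof** Take $f$ from Theorem 4.3. It is $(D,82,0)$-hard for an integer $D=\Theta(\sqrt{sv})$, and $D=o(s)$. Let $H$ be the disjunction of $m=84D$ copies of $f$, and let $Z$ be its set of variables. Then $Z$ is partitioned into nonempty sets $Z_g$, one for each DNF formula $g$ in each copy.

We introduce a unary predicate $p_{e,j,w}$ for each $(e,j,w)\in Z\times J\times\{0,1\}$. There are at most $144ms\le s^2$ of them.

*Theories.* For a selector $y=(V,W)$, the theory $T_y$ has one train feature for each copy of $f$. For each formula $g$ of that copy, the feature contains the block

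$$hasLoad(C,L_g)\wedge\bigwedge_{e\in Z_g}p_{e,V_e,W_e}(L_g).$$

There are $m\le s$ features. Each has at most $v$ variables and at most $v+s/2\le s$ literals.

*Examples.* For an array $x$, the example $I_x$ has one car, with one load for each pair of a formula $g$ and a term of $g$. This load has the property $p_{e,j,w}$ exactly when $e\in Z_g$ and giving $e$ the value $x_{e,j}\oplus w$ falsifies no literal of the term. The example has $s^{O(1)}$ constants.

The sets $Z_g$ are nonempty and disjoint, so the block of $g$ can be satisfied only by loads of $g$. The load of a term satisfies it exactly when $z(x,y)$ satisfies that term. Hence the block is true exactly when $g$ is true under $z(x,y)$, and

$$T_y\text{ covers }I_x\iff H(z(x,y))=1 .$$

Let $\Phi$ be linearly complete with $K$ attributes. Apply Lemma 5.2 to $\mathbf a_x=\Phi(I_x)$ and $\mathbf b_y=w_{T_y}$, and then Lemma 5.1 with $\gamma=12^{-D}$. For large $s$ we obtain

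$$1/K\le2^{-D}+84D\cdot2^{-s/8}\le2^{1-D}.$$

A sufficiently large $c$ gives both bounds in the statement. $\square$

No block in this construction subsumes another, since distinct blocks have no unary predicate in common. Discarding reducible features therefore does not affect the bound.

**Corollary 5.4** *Fix $0<\varepsilon<1$, and consider the predicates of $\tau_{s^2}$ and examples with at most $s^c$ constants, where $c$ is from Theorem 5.3. Let $K$ be the least number of attributes that is linearly complete for $(s,v,s)$-theories. For $2\le v\le s^{1-\varepsilon}$,*

$$\Omega(\sqrt{sv})\le\log K\le O(\sqrt{sv}\log^{3/2}s).$$

*For $v=s$, we have $\Omega(s^{1-\varepsilon/2})\le\log K\le O(s\log s)$. Both statements hold whether all features or only train features are admitted.*

**Proof** The first statement combines Theorems 3.3 and 5.3. For the second, use Theorem 5.3 with $\lfloor s^{1-\varepsilon}\rfloor$ variables, and the exhaustive table. $\square$

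On one-car examples, a nearly linear exponent requires theories with nearly $s$ features. Indeed, for $M\le s$ train features, Theorem 3.4 gives $\log K=\tilde O(M^{1/3}s^{2/3})$.

## 6. Algorithm

The tables of Section 3 are explicit, so they yield learning algorithms. We use the PAC model. Examples come from an arbitrary unknown distribution, they are labeled by an unknown theory, and the learner knows the size bounds. The hypothesis is a linear classifier and need not be a theory.

**Algorithm 1** Learning from a linearly complete table.

1. **Input:** size bounds, labeled examples.
2. List the attributes $\Phi$ of Theorem 3.3 or of Theorem 3.4.
3. Compute $\Phi(I)$ for each example $I$.
4. By linear programming, find $w$ with $\langle w,\Phi(I)\rangle\ge1$ on the positive examples and $\langle w,\Phi(I)\rangle\le-1$ on the negative ones.
5. **Return** the classifier $I\mapsto[\langle w,\Phi(I)\rangle>0]$.

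**Theorem 6.1** *Up to a factor polynomial in the inverse error and inverse failure probability, Algorithm 1 PAC-learns*

*(i) $(s,v,M)$-theories of bounded arity in time $\exp(O(\sqrt{sv}\log^{3/2}s))$, if $v\le s$ and $n,N,M\le s^{O(1)}$;*

*(ii) theories of train features with at most $S$ literals in total, on one-car examples, in time $\exp(O(S^{2/3}\log^{4/3}S))$, if $n,N\le S^{O(1)}$.*

**Proof** Let $K$ be the number of attributes. It obeys the stated bounds by Theorem 3.3 in case (i), and by Theorem 3.4 with $Q=S^2$ in case (ii). In case (i), a count is computed by trying at most $N^v\le\exp(O(\sqrt{sv}\log s))$ substitutions. In case (ii), each attribute is computable in polynomial time.

All attribute values are integers with polynomially many bits. The linear program is feasible by linear completeness and scaling, and it is solvable in time polynomial in its size. The classifiers considered have VC dimension at most $K$. A consistent one therefore generalizes from a sample polynomial in $K$ and the two inverse parameters (Blumer et al., 1989). $\square$

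## 7. Conclusions

For polynomially bounded data and theories, and for $2\le v\le s^{1-\varepsilon}$, the logarithm of the worst-case width of a linearly complete table is $\sqrt{sv}$ up to a factor $O(\log^{3/2}s)$. Counts of short conjunctions attain this bound even for cyclic features, and no attributes do substantially better even for acyclic features of depth two. Acyclicity makes the columns cheap to compute, but their necessary number is governed by the numbers of literals and variables.

The lower bound concerns one table that represents all theories of a class exactly by linear classifiers. It does not apply to tables selected with the help of labels, as in the algorithm of Kuželka and Železný (2009), or to approximate representations. Nor does it bound the running time of all learners; Alman et al. (2026) learn functions of halfspaces by other means. For a single train feature with an unrestricted number of variables we have not determined the optimal exponent. Theorem 3.4 shows that it is at most $2/3$ on one-car examples, and we leave open the case of examples with many cars.
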